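# Tyler's M-Estimator and the Covariance Matrix: Scale Mixtures of Log-Concave Distributions in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent copies of $RA\mathbf x$, where $\mathbf x\in\mathbf R^p$ is isotropic and log-concave, $A$ is nonsingular, and $R>0$ is an arbitrary random factor independent of $\mathbf x$. Tyler's M-functional need not be proportional to $AA'$, the shape of the covariance matrix. We show that its condition number relative to $AA'$ is $1+O(p^{-1/2})$, and that this order is sharp. As $p\to\infty$ and $p/n\to0$, Tyler's estimator and Dümbgen's symmetrized version achieve $1+O_p((p/n)^{1/2}+p^{-1/2})$, which is the minimax rate in this model. If also $n=o(p^3)$, we obtain the exact leading term. The Gaussian expansion $1+(4+o_p(1))(p/n)^{1/2}$ holds for Tyler's estimator throughout the model up to a critical sample size of order $p^2$, and not beyond. If the distribution of $R$ is fixed, a combination of the two estimators replaces $p^{-1/2}$ with $p^{-1}$.

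**Keywords and phrases:** bias, dimensional asymptotics, log-concavity, M-functional, minimax rate, phase transition, symmetrization

## 1 Introduction

Robust scatter matrices are often substituted for the covariance matrix when computing correlations, regression coefficients or principal axes. Under elliptical symmetry both matrices have the same shape. In other models they differ. This paper asks how large the difference is in high dimension, and at which sample size it becomes visible.

We measure the error of an estimator $S_n$ of $\Sigma_n\in\mathbf R^{p\times p}$ by the condition number $\gamma(\Sigma_n^{-1}S_n)$, the ratio of the extreme eigenvalues. Let $p=p_n\to\infty$ and $p/n\to0$. The sample covariance matrix of $n$ Gaussian observations satisfies
$$\gamma(\Sigma_n^{-1}S_n)=1+(4+o_p(1))(p/n)^{1/2}.\tag{1.1}$$
Dümbgen (1997, 1998) proved (1.1) for Tyler's (1987) estimator under elliptical symmetry. He also introduced a symmetrized estimator that requires no center. His results for other distributions either take Tyler's functional as the target, or assume symmetries that make it proportional to the covariance matrix.

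For elliptical data, Zhang, Cheng and Singer (2016) treated the case where $p$ is proportional to $n$. Franks and Moitra (2020) and Lau and Ramachandran (2025) gave finite-sample bounds. The work closest to ours is that of Romanov, Kur and Nadler (2023), who show that Tyler's estimator is close to a multiple of the sample covariance matrix for log-concave data when $n$ and $p$ are comparable. In that regime the sampling error does not vanish, and it hides the bias studied here.

Section 2 introduces our model, the scale mixtures of log-concave distributions. It allows arbitrarily heavy tails and assumes neither symmetry nor independent components. Section 3 shows that the worst-case bias has exact order $p^{-1/2}$ and identifies its leading term as a kurtosis matrix. The upper bound combines Dümbgen's dimension-free expansion with the thin-shell theorem of Klartag and Lehec (2025).

Section 4 contains the main results. Both estimators attain the rate $(p/n)^{1/2}+p^{-1/2}$, and no estimator has a better worst-case rate. For $n=o(p^3)$ we determine their condition numbers to first order. The bias has no first-order effect until $n$ reaches a critical value, which is of order $p^2$ in the worst case. For log-concave data, symmetrization halves the leading bias term and multiplies the critical sample size by four.

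Section 5 uses the different biases of the two estimators to cancel the leading term, under a condition on the mixing distribution. The proofs are collected in Section 6.

## 2 The model and basic properties of the M-functional

For a symmetric matrix $M$, let $\lambda_1(M)\ge\dots\ge\lambda_p(M)$ be its eigenvalues, and let $\operatorname{tr}|M|$ be the sum of their moduli. The symbol $\|\cdot\|$, and all order symbols for matrices, refer to the spectral norm. The $L^k$-norm of a random variable is $\|\cdot\|_k$. The constants $c,C,C_k>0$ may change from line to line and do not depend on $n$, $p$ or the distributions. We put $\gamma=\infty$ for an estimator that is undefined or not positive definite.

For $x\neq0$ and symmetric $B$ define
$$G(x):=p\,\frac{xx'}{|x|^2},\qquad F(x,B):=\frac{x'Bx}{|x|^2}\,G(x).$$
A measure in place of $x$ means integration. Tyler's functional $\Sigma(Q)$ is the positive definite matrix $M$ with trace $p$ and $G(M^{-1/2}Q)=I$, where $AQ$ denotes the image of $Q$ under $A$. It exists uniquely if $Q(V)<\dim(V)/p$ for all proper subspaces $V$, and it is weakly continuous at such $Q$ (Dümbgen 1997, Theorem 2.1 and Corollary 3.3). Moreover, $\Sigma(AQ)$ is proportional to $A\Sigma(Q)A'$.

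Put
$$\|F(\Delta,\cdot)\|:=\max_{\|B\|\le1}\|F(\Delta,B)\|,\qquad d(Q):=\|F(Q-\mathcal N_p(0,I),\cdot)\|.$$
Theorem 3.2 and formula (7.12) of Dümbgen (1997), applied at the standard Gaussian distribution, give a universal $d_o>0$ such that $\Sigma(Q)$ exists and
$$\|\Sigma(Q)-G(Q)\|\le C\,\big(d(Q)+p^{-1}\big)\,\|G(Q)-I\|\qquad\text{if }d(Q)\le d_o.\tag{2.1}$$

A random vector is *isotropic* if it has mean zero and covariance matrix $I$. It is *log-concave* if it has a log-concave density. Log-concavity is preserved by surjective linear maps and by convolution. We use two further facts about isotropic log-concave $\mathbf x\in\mathbf R^p$:
$$\operatorname{Var}(|\mathbf x|^2)\le Cp,\tag{2.2}$$
$$\|f(\mathbf x)\|_k\le C_k\|f(\mathbf x)\|_2\quad\text{for polynomials }f\text{ of degree at most two}.\tag{2.3}$$
The first is the thin-shell theorem of Klartag and Lehec (2025). For the second see Bourgain (1991) and Carbery and Wright (2001).

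**Definition.** Our model consists of the distributions
$$P=\mathcal L(RA\mathbf x),\tag{2.4}$$
where $\mathbf x$ is isotropic and log-concave, $A$ is nonsingular, and $R>0$ is independent of $\mathbf x$. The target is $\Sigma_o:=AA'$.

If $\mathbb E R^2<\infty$, then $\Sigma_o$ is proportional to the covariance matrix of $P$. We impose no moment condition on $R$. The model contains all centered log-concave distributions and all centered multivariate $t$-distributions.

Let $P^s$ be the distribution of the difference of two independent observations from $P$. Our results involve the kurtosis matrix of Móri, Rohatgi and Székely (1993),
$$K:=\mathbb E\big(|\mathbf x|^2\mathbf x\mathbf x'\big)-(p+2)I,$$
and two characteristics of the mixing distribution. With independent copies $R_1,R_2$ of $R$, these are
$$\alpha:=\mathbb E\,\frac{R_1^4+R_2^4}{(R_1^2+R_2^2)^2},\qquad \tau:=\big(\mathbb E\,H(R)^2\big)^{1/2},\quad\text{where } H(r):=2\,\mathbb E\,\frac{r^2}{r^2+R^2}.$$
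We have $1/2\le\alpha<1$. Since $\mathbb EH(R)=1$ and $0\le H\le2$, also $1\le\tau\le2$. If $R$ is constant, then $\alpha=1/2$ and $\tau=1$.

## 3 The bias of $\Sigma(P)$ and $\Sigma(P^s)$

**Theorem 3.1** *Let $P$ be as in (2.4), with $p\ge2$.*

**[a]** *Both $\gamma(\Sigma_o^{-1}\Sigma(P))$ and $\gamma(\Sigma_o^{-1}\Sigma(P^s))$ are at most $1+Cp^{-1/2}$.*

**[b]** *If $A=I$, then*
$$\|\Sigma(P)-I+K/p\|\le C/p,\qquad\|\Sigma(P^s)-I+\alpha K/p\|\le C/p.$$

**[c]** *For $1\le k\le p$ we have $\lambda_k(\pm K)\le C(p/k)^{1/2}$. In particular, $\|K\|\le Cp^{1/2}$ and $\operatorname{tr}|K|\le Cp$.*

By part [c], a bias of order $p^{-1/2}$ can occur in only a bounded number of orthogonal directions. If $\mathbf x$ has independent components, then $K$ is the diagonal matrix of their excess kurtoses, and the bias is $O(p^{-1})$.

The next theorem shows that the order $p^{-1/2}$ does occur. It also shows that no functional of the directions $\mathbf y/|\mathbf y|$ can avoid it.

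**Theorem 3.2** *There is a constant $a>0$, and for each $p\ge3$ there are symmetric log-concave distributions $P_*,P_{**}$ on $\mathbf R^p$, with the following properties. The direction $\mathbf y/|\mathbf y|$ has the same distribution under both. As $p\to\infty$, their covariance matrices $\Sigma_*,\Sigma_{**}$ satisfy*
$$\begin{aligned}\gamma(\Sigma_*^{-1}\Sigma(P_*))&=1+(2a+o(1))\,p^{-1/2},\\ \gamma(\Sigma_*^{-1}\Sigma(P_*^s))&=1+(a+o(1))\,p^{-1/2},\\ \gamma(\Sigma_*^{-1}\Sigma_{**})&=1+(2a+o(1))\,p^{-1/2}.\end{aligned}$$

## 4 The two estimators in high dimension

Let $\mathbf y_i=R_iA_n\mathbf x_i$, $1\le i\le n$, be a sample from a distribution $P_n$ of the form (2.4), and put $\Sigma_n:=A_nA_n'$. All ingredients, including $K$, $\alpha$ and $\tau$, may depend on $n$. Let $\widehat P_n$ be the empirical distribution of the $\mathbf y_i$, and let $\widehat P_n^s$ be that of the differences $\mathbf y_i-\mathbf y_j$, $i\ne j$. In every asymptotic statement about estimators we assume that
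$$p\to\infty\qquad\text{and}\qquad\epsilon:=(p/n)^{1/2}\to0.$$

**Theorem 4.1** **[a]** *For $S_n=\Sigma(\widehat P_n)$ and for $S_n=\Sigma(\widehat P_n^s)$,*
$$\gamma(\Sigma_n^{-1}S_n)=1+O_p\big(\epsilon+p^{-1/2}\big).$$

**[b]** *Let $A_n=I$ and $H_i:=2(n-1)^{-1}\sum_{j\ne i}R_i^2/(R_i^2+R_j^2)$. Then*
$$\begin{aligned}\Sigma(\widehat P_n)&=n^{-1}\sum_{i=1}^n\mathbf x_i\mathbf x_i'-K/p+o_p(\epsilon)+O_p(p^{-1}),\\ \Sigma(\widehat P_n^s)&=n^{-1}\sum_{i=1}^nH_i\,\mathbf x_i\mathbf x_i'-\alpha K/p+o_p(\epsilon)+O_p(p^{-1}).\end{aligned}$$

The rate in part [a] is minimax, also among estimators that use the lengths of the observations.

**Theorem 4.2** *There are constants $c>0$ and $p_o$ with the following property. For $n\ge p\ge p_o$ and any estimator $S_n$, there is a distribution (2.4) with bounded $R$ such that*
$$\mathbb P\Big\{\gamma(\Sigma_o^{-1}S_n)\ge1+c\big((p/n)^{1/2}+p^{-1/2}\big)\Big\}\ge1/3.$$

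To describe how bias and sampling error combine, define
$$\rho(\theta):=\begin{cases}2&\text{if }\theta\le1,\\ \theta+1/\theta&\text{if }\theta>1,\end{cases}\qquad\qquad\theta_\pm:=(n/p^3)^{1/2}\,\lambda_1(\mp K).$$

**Theorem 4.3** *Suppose that $n=o(p^3)$. Then*
$$\begin{aligned}\gamma(\Sigma_n^{-1}\Sigma(\widehat P_n))&=1+(1+o_p(1))\,\big(\rho(\theta_+)+\rho(\theta_-)\big)\,\epsilon,\\ \gamma(\Sigma_n^{-1}\Sigma(\widehat P_n^s))&=1+(1+o_p(1))\,\big(\rho(\alpha\theta_+/\tau)+\rho(\alpha\theta_-/\tau)\big)\,\tau\epsilon.\end{aligned}$$

This is a phase transition of the type found by Baik, Ben Arous and Péché (2005). The function $\rho$ is familiar from deformed Wigner matrices (Féral and Péché 2007). Here the deformation is the bias of the estimator itself.

Let $\kappa_p$ be the supremum of $\|K\|$ over all isotropic log-concave distributions on $\mathbf R^p$, and put $N(p):=p^3/\kappa_p^2$. Theorems 3.1 and 3.2 imply that
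$$c\,p^2\le N(p)\le C\,p^2\qquad\text{for large }p.$$

**Corollary 4.4** **[a]** *The estimator $\Sigma(\widehat P_n)$ satisfies (1.1) for every sequence of distributions (2.4) if, and only if, $\limsup n/N(p)\le1$.*

**[b]** *The estimator $\Sigma(\widehat P_n^s)$ satisfies (1.1) for every sequence of log-concave distributions if, and only if, $\limsup n/N(p)\le4$.*

**Remark 4.5** If $\mathbf x$ has independent log-concave components, then $\|K\|\le C$, so $\Sigma(\widehat P_n)$ satisfies (1.1) whenever $n=o(p^3)$. The components may be skewed and differently distributed. Dümbgen (1997, Remark 5.2) obtains the order $\epsilon$ in the complementary range $p=O(n^{1/3})$, for identically distributed symmetric components with bounded fourth moments.

**Remark 4.6** The estimator $\Sigma(\widehat P_n)$ does not depend on the $R_i$, so its properties persist if $R_i$ depends on $\mathbf x_i$. The results for $\Sigma(\widehat P_n^s)$ persist if an unknown vector is added to all observations.

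## 5 Cancelling the leading bias term

The leading bias terms of the two estimators differ by the factor $\alpha$, which can be estimated. Put $\widehat R_i^2:=\mathbf y_i'\Sigma(\widehat P_n)^{-1}\mathbf y_i$ and
$$\widehat\alpha:=\binom n2^{-1}\sum_{i<j}\frac{\widehat R_i^4+\widehat R_j^4}{(\widehat R_i^2+\widehat R_j^2)^2},\qquad\widetilde\Sigma_n:=\Sigma(\widehat P_n^s)-\widehat\alpha\,\Sigma(\widehat P_n).$$

**Theorem 5.1** *In the setting of Section 4, suppose that $\limsup\alpha<1$. Then*
$$\gamma(\Sigma_n^{-1}\widetilde\Sigma_n)=1+O_p(\epsilon+p^{-1}).$$
*If in addition $n=o(p^3)$, then*
$$\gamma(\Sigma_n^{-1}\widetilde\Sigma_n)=1+(4+o_p(1))\Big(1+\frac{\tau^2-1}{(1-\alpha)^2}\Big)^{1/2}\epsilon.$$

The condition on $\alpha$ holds for every fixed distribution of $R$, however heavy its tails. For centered log-concave data, $\widetilde\Sigma_n$ satisfies (1.1) throughout the range $n=o(p^3)$.

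## 6 Proofs

By equivariance we take $A=I$, except where stated otherwise.

### 6.1 Proofs for Section 3

For isotropic log-concave $\mathbf x$ write
$$\delta:=|\mathbf x|^2/p-1,\qquad\mathbf z:=p^{1/2}\mathbf x/|\mathbf x|,\qquad\bar G:=\mathbb E\,\mathbf z\mathbf z'.$$
Then
$$G(\mathbf x)=\mathbf z\mathbf z'=\mathbf x\mathbf x'-\delta\,\mathbf z\mathbf z'=\mathbf x\mathbf x'-\delta\,\mathbf x\mathbf x'+\delta^2\,\mathbf z\mathbf z'.\tag{6.1}$$

**Lemma 6.1** *For unit vectors $v$ and positive semidefinite $M$,*
$$\|\delta\|_k\le C_kp^{-1/2},\qquad\|v'\mathbf z\|_k\le C_k,\tag{6.2}$$
$$\|\mathbf x'M\mathbf x-\operatorname{tr}M\|_k+\|\mathbf z'M\mathbf z-\operatorname{tr}M\|_k\le C_k(\|M\|\operatorname{tr}M)^{1/2}.\tag{6.3}$$
*For any real or complex symmetric $M$, the left side of (6.3) is at most $C_kp^{1/2}\|M\|$.*

**Proof of Lemma 6.1:** Write $M=\int_0^{\|M\|}\Pi_s\,ds$, where $\Pi_s$ is the spectral projection for the eigenvalues greater than $s$. The vector $\Pi_s\mathbf x$ is isotropic and log-concave in the range of $\Pi_s$. Hence (2.2), together with the Minkowski and Cauchy–Schwarz inequalities, gives
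$$\|\mathbf x'M\mathbf x-\operatorname{tr}M\|_2\le C\int_0^{\|M\|}(\operatorname{tr}\Pi_s)^{1/2}\,ds\le C(\|M\|\operatorname{tr}M)^{1/2}.$$
By (2.3) this extends to all $k$. The choice $M=I$ bounds $\delta$.

Distinguishing the cases $\delta\ge-1/2$ and $\delta<-1/2$, we get $(v'\mathbf z)^2\le2(v'\mathbf x)^2+4p\delta^2$. This proves (6.2), and hence $\|\mathbf z'M\mathbf z\|_k\le C_k\operatorname{tr}M$. By (6.1),
$$\|\mathbf z'M\mathbf z-\mathbf x'M\mathbf x\|_k\le C_kp^{-1/2}\operatorname{tr}M\le C_k(\|M\|\operatorname{tr}M)^{1/2}.$$
For the last assertion, split the real and imaginary parts of $M$ into positive and negative parts. $\square$

**Proof of Theorem 3.1:** We have $K=p\,\mathbb E(\delta\,\mathbf x\mathbf x')-2I$. For an orthogonal projection $\Pi$ of rank $k$, Lemma 6.1 yields
$$|\operatorname{tr}(K\Pi)|\le p\,\big|\mathbb E\,\delta(\mathbf x'\Pi\mathbf x-k)\big|+2k\le C(pk)^{1/2}.$$
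Projecting onto the first $k$ eigenvectors of $\pm K$ proves [c].

From (6.1) and (6.2) we obtain
$$G(P)=\bar G=I-K/p+O(p^{-1})=I+O(p^{-1/2}).\tag{6.4}$$
For real or complex symmetric $M$, Lemma 6.1 and the Cauchy–Schwarz inequality give
$$\big\|\mathbb E\big((\mathbf z'M\mathbf z)\,\mathbf z\mathbf z'\big)-(\operatorname{tr}M)\bar G\big\|\le C\|\mathbf z'M\mathbf z-\operatorname{tr}M\|_2\le Cp^{1/2}\|M\|.\tag{6.5}$$
Thus $F(P,B)=p^{-1}(\operatorname{tr}B)I+O(p^{-1/2})$ uniformly in $\|B\|\le1$. The same holds for the Gaussian distribution, so $d(P)\le Cp^{-1/2}$.

The difference $\mathbf y_i-\mathbf y_j$ has the same direction as
$$\mathbf x_{ij}:=(R_i\mathbf x_i-R_j\mathbf x_j)/(R_i^2+R_j^2)^{1/2}.$$
Given $R_i$ and $R_j$, this vector is isotropic and log-concave. The entries of $K$ are sums of fourth cumulants, $K_{k\ell}=\sum_m\operatorname{cum}(x_k,x_\ell,x_m,x_m)$. So the conditional kurtosis matrix of $\mathbf x_{ij}$ is $(R_i^4+R_j^4)(R_i^2+R_j^2)^{-2}K$. Since $G$ and $F$ are linear in the measure,
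$$G(P^s)=I-\alpha K/p+O(p^{-1}),\qquad d(P^s)\le Cp^{-1/2}.\tag{6.6}$$
Now (2.1) gives [a] and [b] for all $p$ above a universal bound.

For each of the remaining dimensions, isotropic log-concave densities are uniformly bounded (Lovász and Vempala 2007, Theorem 5.14). The laws of $\mathbf x$ and $\mathbf x_{12}$ therefore lie in a weakly compact set of absolutely continuous distributions. On this set $\gamma(\Sigma(\cdot))$ is continuous, hence bounded, and it suffices to enlarge $C$. $\square$

**Proof of Theorem 3.2:** Let $q:=p-1$, and let $P_*$ have a density $f$ on $\mathbf R\times\mathbf R^q$ with
$$f(t,u)\propto e^{-|u|}\,1\big\{|t|\le1,\ |u|\le q-q^{1/2}|t|\big\}.$$
This density is even and log-concave. Write $|u|=q+q^{1/2}\xi$. The pair $(t,\xi)$ consists of a uniform variable on $[-1,1]$ and an independent standardized Gamma$(q)$ variable, conditioned on $\xi\le-|t|$.

As $q\to\infty$, its mixed moments converge to those of the same construction with a standard normal variable. In the limit, $\mathbb E(\xi\mid t)$ is strictly decreasing in $|t|$. Hence
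$$a:=-\lim_{q\to\infty}\operatorname{Cov}(\xi,t^2)/\mathbb Et^2>0.$$
The isotropic version $\mathbf x$ of $(t,u)$ satisfies
$$|\mathbf x|^2=t^2/\mathbb Et^2+q|u|^2/\mathbb E|u|^2.\tag{6.7}$$
Thus $|\mathbf x|^2-p-2q^{1/2}(\xi-\mathbb E\xi)$ is bounded in $L^2$, and $K_{11}=-(2a+o(1))p^{1/2}$. By symmetry, $K$ is diagonal with $K_{22}=\dots=K_{pp}$. These entries are bounded, because $\operatorname{tr}|K|\le Cp$. Theorem 3.1 [b] now gives the first two expansions.

Ball (1988) proved that for an even log-concave density $f$ on $\mathbf R^p$,
$$x\mapsto\Big(\int_0^\infty f(sx)s^{p-1}\,ds\Big)^{-1/p}$$
is a norm. Let $P_{**}$ be uniform on its unit ball. Polar coordinates show that $P_*$ and $P_{**}$ induce the same distribution of directions. In particular, $\Sigma(P_*)=\Sigma(P_{**})$.

The unit ball has the form $\{(t,u):|u|\le\phi(t)\}$, with $\phi$ even and concave on an interval. Under $P_{**}$, the variable $V:=q\log(\phi(0)/|u|)$ has density proportional to $e^{-s}\ell(s)$ on $(0,\infty)$. Here $\ell(s)$ is the length of the interval $\{t:q\log(\phi(0)/\phi(t))\le s\}$.

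The function $\ell$ is concave and nonnegative, so $\ell(s)/s$ is nonincreasing. Therefore $V$ is stochastically smaller than a Gamma$(2)$ variable. Since $|u|^2=\phi(0)^2e^{-2V/q}$, the quantity (6.7) has bounded variance under $P_{**}$. Its kurtosis matrix is thus bounded, and Theorem 3.1 [b] gives
$$\gamma(\Sigma_{**}^{-1}\Sigma(P_{**}))=1+O(p^{-1}).$$
The third expansion follows because $\log\gamma(M_1^{-1}M_2)$ is a pseudometric. $\square$

### 6.2 A result on random matrices

**Proposition 6.2** *Let $p\to\infty$ and $p/n\to0$, and let $\mathbf z_1,\dots,\mathbf z_n$ be independent copies of $\mathbf z$. Let $w_1,\dots,w_n$ be uniformly bounded real numbers with $\sum_iw_i^2=n$. Put*
$$h:=(np)^{-1/2},\qquad Y_i:=hw_i(\mathbf z_i\mathbf z_i'-\bar G),\qquad W:=\sum_{i=1}^nY_i.$$
*If $B$ is nonrandom and symmetric with $\|B\|=O(1)$ and $\operatorname{tr}|B|=o(p)$, then*
$$\lambda_1(B+W)=\rho(\lambda_1(B))+o_p(1).$$

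Changing the signs of $B$ and the $w_i$ gives the smallest eigenvalue.

The universality theorems of Brailovskaya and van Handel (2024) address such sums, but they involve logarithmic factors, and here $n/p$ may grow arbitrarily slowly. For the upper bound we use the barrier method of Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013). The extra shifts away from the spectrum are an idea of Chafaï and Tikhomirov (2018), who treated comparable $n$ and $p$ with $B=0$.

**Proof of Proposition 6.2:** Constants may depend on the bound for the weights. Passing to a subsequence, let $\lambda_1(B)\to\theta$. Necessarily $\theta\ge0$.

*Upper bound.* Fix $u>\max(\theta,1)$ and $0<\eta<1/2$, and put $s:=(1/u+3\eta)/(1-\eta)$. For large $n$, the matrix $U_0:=uI-B$ is positive definite with $\operatorname{tr}U_0^{-1}\le(1/u+\eta)p$. As long as
$$U_{k-1}\text{ is positive definite and }\operatorname{tr}U_{k-1}^{-1}\le(1/u+2\eta)p,\tag{6.8}$$
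define
$$\begin{aligned}J_k&:=1\{\|U_{k-1}^{-1}\|>p^{2/3}\},\\ T_k&:=\Big(U_{k-1}+\big(J_kp^{-2/3}+(s+\eta)w_k^2/n\big)I\Big)^{-1},\\ U_k&:=T_k^{-1}-Y_k.\end{aligned}$$
Once (6.8) fails, set all further $T_k$ and $J_k$ equal to zero. Then $T_k$ depends only on $\mathbf z_1,\dots,\mathbf z_{k-1}$, and
$$\|T_k\|\le p^{2/3},\qquad\operatorname{tr}T_k\le(1/u+2\eta)p\le2p.$$

Put $a_k:=w_k^2\operatorname{tr}(T_k^2)/n$. Before stopping,
$$\operatorname{tr}T_k\le\operatorname{tr}U_{k-1}^{-1}-J_kp^{2/3}/2-(s+\eta)a_k.\tag{6.9}$$
Indeed, if $J_k=1$, the first shift at least halves the largest eigenvalue of the inverse. For the second shift use $1/\lambda-1/(\lambda+t)\ge t/(\lambda+t)^2$.

Let $N_k:=T_k^{1/2}Y_kT_k^{1/2}$. Then $\|N_k\|\le C\epsilon+Ch|\mathbf z_k'T_k\mathbf z_k-\operatorname{tr}T_k|$. By (6.3) with eighth moments,
$$\mathbb P\Big\{\max_k\|N_k\|>\eta\Big\}\le C\eta^{-8}\,n\,(hp^{5/6})^8=C\eta^{-8}p^{8/3}/n^3\to0.$$
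If $\|N_k\|\le\eta$, then $(I-N_k)^{-1}\le I+N_k+N_k^2/(1-\eta)$. Before stopping, this shows that $U_k$ is positive definite with
$$\operatorname{tr}U_k^{-1}\le\operatorname{tr}T_k+X_k,\qquad X_k:=\operatorname{tr}(T_k^2Y_k)+\frac{\operatorname{tr}(T_k^2Y_kT_kY_k)}{1-\eta}.\tag{6.10}$$

Let $\mathbb E_k$ and $\operatorname{Var}_k$ be conditional on $\mathbf z_1,\dots,\mathbf z_{k-1}$. By (6.3), (6.4) and the first inequality in (6.5), for large $n$,
$$\mathbb E_k(Y_kT_kY_k)\le h^2w_k^2\big((\operatorname{tr}T_k)\bar G+Cp^{5/6}I\big)\le(1/u+3\eta)\,w_k^2\,I/n.$$
Hence $\mathbb E_kX_k\le sa_k$.

By (6.3), the first term of $X_k$ has conditional variance at most $Ch^2w_k^2\|T_k\|^2\operatorname{tr}T_k^2\le Cp^{1/3}a_k$. For the second term,
$$0\le\operatorname{tr}(T_k^2Y_kT_kY_k)\le2h^2w_k^2\Big((\mathbf z_k'T_k^2\mathbf z_k)(\mathbf z_k'T_k\mathbf z_k)+C\|T_k\|\operatorname{tr}T_k^2\Big),$$
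which has conditional $L^2$-norm at most $Ca_k$. As $a_k\le Cp^{2/3}$, we get $\operatorname{Var}_kX_k\le Cp^{2/3}a_k$.

The inequality of Dubins and Savage (1965) states that a square-integrable martingale starting at zero ever exceeds $b_1+b_2\,\times$ (its cumulative conditional variance) with probability at most $(1+b_1b_2)^{-1}$. Take $b_1=\eta p$ and $b_2=\eta/(Cp^{2/3})$. Then, with probability tending to one,
$$\sum_{j\le k}\big(X_j-(s+\eta)a_j\big)\le\eta p\quad\text{and}\quad\|N_k\|\le\eta\qquad\text{for all }k.$$
On this event, (6.9) and (6.10) show inductively that the construction never stops and that
$$\operatorname{tr}U_k^{-1}+\tfrac12p^{2/3}\sum_{j\le k}J_j\le(1/u+2\eta)p.$$
In particular $\sum_jJ_j\le4p^{1/3}$. Positive definiteness of $U_n$ now gives
$$\lambda_1(B+W)\le u+s+\eta+4p^{-1/3}.$$
As $\eta\downarrow0$ and $u\downarrow\max(\theta,1)$, the number $u+s+\eta$ tends to $\rho(\theta)$.

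*Lower bound.* Fix $\zeta\in\mathbf C$ with $\operatorname{Im}\zeta>0$. Constants may now depend on $\zeta$. Put
$$Z:=(\zeta I-B-W)^{-1},\qquad Z_i:=(\zeta I-B-W+Y_i)^{-1},\qquad m_n:=p^{-1}\,\mathbb E\operatorname{tr}Z.$$
Both resolvents have norm at most $1/\operatorname{Im}\zeta$, and $Z_i$ is independent of $Y_i$. Moreover,
$$Z=Z_i+Z_iY_iZ_i+Z_iY_iZY_iZ_i.\tag{6.11}$$
We have $\|Y_i\|\le C\epsilon$. For fixed complex unit vectors $v,\tilde v$, (6.2) gives
$$\|v'Y_i\tilde v\|_2\le Ch,\qquad\big\||Y_iv|\big\|_4\le Cn^{-1/2}.$$
So (6.11) implies $\|v'(Z-Z_i)v\|_2\le Ch$, and the Efron–Stein inequality yields $\operatorname{Var}(v'Zv)\le C/p$. Averaging over a basis, we also get $\|p^{-1}\operatorname{tr}Z_i-m_n\|_2\le Cp^{-1/2}$.

Multiply (6.11) by $Y_i$ on the left and take expectations. The first term vanishes. By (6.4) and (6.5), the second is
$$\frac{w_i^2}{n}\Big(\mathbb E\big(p^{-1}(\operatorname{tr}Z_i)Z_i\big)+O(p^{-1/2})\Big)=\frac{w_i^2}n\big(m_n\mathbb EZ+o(1)\big),$$
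uniformly in $i$. The third has norm at most $C\epsilon/n$, because
$$|v'Y_iZ_iY_iZY_iZ_i\tilde v|\le C\epsilon\,|Y_iv|\,|Y_iZ_i\tilde v|.$$
Summing over $i$ gives $\mathbb E(WZ)=m_n\mathbb EZ+o(1)$. Since $\operatorname{Im}m_n\le0$, it follows that
$$\mathbb EZ=\big((\zeta-m_n)I-B\big)^{-1}+o(1).$$

Taking traces and using $\operatorname{tr}|B|=o(p)$, we find $m_n=(\zeta-m_n)^{-1}+o(1)$. Hence $m_n$ converges to the Stieltjes transform $m(\zeta)$ of the semicircle law on $[-2,2]$. For a unit eigenvector $v$ belonging to $\lambda_1(B)$ we conclude that
$$v'Zv\to_p\big(\zeta-m(\zeta)-\theta\big)^{-1}.$$
The limit is the Stieltjes transform of the probability measure with density
$$\frac{(4-t^2)^{1/2}}{2\pi(1+\theta^2-\theta t)}\quad\text{on }(-2,2)$$
and, if $\theta>1$, an atom of mass $1-\theta^{-2}$ at $\theta+1/\theta$. The spectral measure of $B+W$ at $v$ thus converges weakly, in probability, to a measure whose support contains $\rho(\theta)$. Therefore $\lambda_1(B+W)\ge\rho(\theta)-o_p(1)$. $\square$

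The proposition holds for every admissible sequence. By conditioning, it therefore also applies when $B$ and the $w_i$ are functions of $R_1,\dots,R_n$ that obey the stated bounds surely.

### 6.3 Proofs for Section 4

We use Hoeffding's (1963) averaging argument, as in Dümbgen (1997). A U-statistic of order two is an average of means of $\lfloor n/2\rfloor$ independent terms. So its expected distance from its expectation, in any seminorm, is at most that of one such mean.

**Lemma 6.3** *Let $L(x):=G(x)-xx'$. Let $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_m$ be independent, $m\ge p$, each distributed as a mixture of isotropic log-concave laws. For constants $|b_i|\le2$,*
$$\mathbb E\,\Big\|m^{-1}\sum_{i=1}^mb_i\big(L(\tilde{\mathbf x}_i)-\mathbb EL(\tilde{\mathbf x}_i)\big)\Big\|\le Cp^{1/4}m^{-1/2}.$$

**Proof of Lemma 6.3:** Put $L_i:=b_iL(\tilde{\mathbf x}_i)$. Since $L(\mathbf x)=-\delta\,\mathbf z\mathbf z'$, (6.2) gives $\|\mathbb EL_i^2\|\le C$ and $\mathbb E\operatorname{tr}L_i^4\le Cp^2$. Let $\sigma_i$ be independent random signs. Using $\operatorname{tr}(L_iL_jL_iL_j)\le\operatorname{tr}(L_i^2L_j^2)$, we obtain
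$$\mathbb E\operatorname{tr}\Big(\sum_i\sigma_iL_i\Big)^4\le\sum_i\mathbb E\operatorname{tr}L_i^4+3\sum_{i\ne j}\operatorname{tr}(\mathbb EL_i^2\,\mathbb EL_j^2)\le Cm^2p.$$
The claim follows by symmetrization. $\square$

**Proof of Theorem 4.1:** Let $(\widehat Q,Q)$ stand for either $(\widehat P_n,P_n)$ or $(\widehat P_n^s,P_n^s)$.

*Step 1: the matrix $G(\widehat Q-Q)$.* In the first case it equals $n^{-1}\sum_i(\mathbf z_i\mathbf z_i'-\bar G)$. In the second case, Lemma 6.3 and Hoeffding's argument give
$$G(\widehat P_n^s-P_n^s)=\binom n2^{-1}\sum_{i<j}(\mathbf x_{ij}\mathbf x_{ij}'-I)+o_p(\epsilon).$$
Since $\sum_iH_i=n$, the average on the right equals
$$n^{-1}\sum_iH_i(\mathbf x_i\mathbf x_i'-I)-\binom n2^{-1}\sum_{i<j}\frac{R_iR_j}{R_i^2+R_j^2}(\mathbf x_i\mathbf x_j'+\mathbf x_j\mathbf x_i').$$
The terms of the last sum are centered and uncorrelated. Its contribution therefore has expected squared Frobenius norm $O(p^2/n^2)$ and is $o_p(\epsilon)$.

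Applying Lemma 6.3 conditionally on the $R_i$, we also have
$$n^{-1}\sum_ib_i(\mathbf x_i\mathbf x_i'-I)=n^{-1}\sum_ib_i(\mathbf z_i\mathbf z_i'-\bar G)+o_p(\epsilon)\quad\text{for }b_i=1\text{ or }b_i=H_i.\tag{6.12}$$
Hence $G(\widehat P_n^s-P_n^s)=n^{-1}\sum_iH_i(\mathbf z_i\mathbf z_i'-\bar G)+o_p(\epsilon)$.

Put $\hat\tau^2:=n^{-1}\sum_iH_i^2\in[1,4]$. Proposition 6.2, with $B=0$ and $w_i=\pm1$ or $w_i=\pm H_i/\hat\tau$, shows that $\|G(\widehat Q-Q)\|=O_p(\epsilon)$ in both cases.

*Step 2: the operator $F(\widehat Q-Q,\cdot)$.* Let $b\ge1$, $\|B\|\le1$ and $|v|=1$. As functions of $z=p^{1/2}x/|x|$ define
$$f_B:=z'Bz/p,\qquad g_v:=\min\{(v'z)^2/b,\,1\},\qquad r_v:=((v'z)^2-b)^+.$$
Then $v'F(x,B)v=bf_Bg_v+f_Br_v$ and $|f_B|\le1$. By (6.2), $\int r_v\,dQ\le Cb^{-3}$. Put
$$D:=\sup_{B,v}\Big|\int f_Bg_v\,d(\widehat Q-Q)\Big|.$$
Since $r_v=(v'z)^2-bf_Ig_v$, we have $\int r_v\,d\widehat Q\le Cb^{-3}+\|G(\widehat Q-Q)\|+bD$. Consequently,
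$$\|F(\widehat Q-Q,\cdot)\|\le2bD+\|G(\widehat Q-Q)\|+Cb^{-3}.$$

For any $m$ points $z_i$ with $|z_i|^2=p$ and independent random signs $\sigma_i$,
$$\mathbb E\sup_B\Big|m^{-1}\sum_i\sigma_if_B(z_i)\Big|\le(p/m)^{1/2},\qquad\mathbb E\sup_v\Big|m^{-1}\sum_i\sigma_iv'z_i\Big|\le(p/m)^{1/2}.$$
The first bound uses that $B$ has Frobenius norm at most $p^{1/2}$. Now $g_v$ is a 2-Lipschitz function of $v'z$ vanishing at zero, and $4f_Bg_v=(f_B+g_v)^2-(f_B-g_v)^2$. Symmetrization and the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) thus give $\mathbb ED\le C\epsilon$. For $\widehat P_n^s$ one applies Hoeffding's argument first. Taking $b=\epsilon^{-1/4}$ yields
$$\|F(\widehat Q-Q,\cdot)\|=O_p(\epsilon^{3/4}).$$

*Step 3: conclusion.* By Steps 1 and 2 and the proof of Theorem 3.1, both $d(\widehat Q)$ and $\|G(\widehat Q)-I\|$ are $O_p(\epsilon^{3/4}+p^{-1/2})$. So (2.1) gives $\Sigma(\widehat Q)=G(\widehat Q)+O_p(\epsilon^{3/2}+p^{-1})$. With (6.4) and (6.6) this becomes
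$$\begin{aligned}\Sigma(\widehat P_n)&=I-K/p+n^{-1}\sum_i(\mathbf z_i\mathbf z_i'-\bar G)+o_p(\epsilon)+O_p(p^{-1}),\\ \Sigma(\widehat P_n^s)&=I-\alpha K/p+n^{-1}\sum_iH_i(\mathbf z_i\mathbf z_i'-\bar G)+o_p(\epsilon)+O_p(p^{-1}).\end{aligned}\tag{6.13}$$
Part [a] follows from Step 1 and Theorem 3.1 [c], and part [b] from (6.12). $\square$

**Proof of Theorem 4.2:** It suffices to obtain each of the two terms separately.

For the term $p^{-1/2}$, couple $\mathbf y_*\sim P_*$ and $\mathbf y_{**}\sim P_{**}$ from Theorem 3.2 so that they have the same direction. Let $\log R$ be independent of both and uniform on $[0,\ell]$. The total variation distance between $\mathcal L(R\mathbf y_*)$ and $\mathcal L(R\mathbf y_{**})$ is at most
$$\mathbb E\min\big\{1,\ \ell^{-1}\big|\log|\mathbf y_*|-\log|\mathbf y_{**}|\big|\big\}.$$
This is less than $1/(3n)$ for large $\ell$. The two sample distributions are then within total variation distance $1/3$. By the triangle inequality for $\log\gamma$, under one of them the estimator satisfies
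$$\log\gamma(\Sigma_o^{-1}S_n)\ge\tfrac12\log\gamma(\Sigma_*^{-1}\Sigma_{**})\ge cp^{-1/2}$$
with probability at least $1/3$.

The term $(p/n)^{1/2}$ comes from the standard Gaussian argument. Choose at least $e^{cp}$ unit vectors with pairwise $|v'\tilde v|\le1/2$. Put $\Sigma_v:=I+\eta vv'$ with $\eta:=c_1(p/n)^{1/2}$ and $c_1\le1$. Evaluating the quadratic forms at $v$ and $\tilde v$ shows that
$$\gamma(\Sigma_v^{-1}\Sigma_{\tilde v})\ge\big((1+\eta)/(1+\eta/4)\big)^2.$$
The Kullback–Leibler divergence of $\mathcal N_p(0,\Sigma_v)^{\otimes n}$ from $\mathcal N_p(0,I)^{\otimes n}$ is at most $n\eta^2/4=c_1^2p/4$. For small $c_1$ and large $p$, Fano's inequality gives the claim. $\square$

**Proof of Theorem 4.3:** Here $p^{-1}=o(\epsilon)$. Put $B:=-(n/p^3)^{1/2}K$, so that $\lambda_1(\pm B)=\theta_\pm$. Theorem 3.1 [c] gives $\operatorname{tr}|B|=o(p)$, and hence $\theta_\pm\ge-o(1)$. By (6.13),
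$$\Sigma(\widehat P_n)=I+\epsilon\,(B+W+o_p(1)),$$
with $W$ as in Proposition 6.2 for $w_i=1$. Since $\lambda_p(\Sigma(\widehat P_n))\to_p1$, it suffices to show that
$$(\lambda_1-\lambda_p)(B+W)=(1+o_p(1))\big(\rho(\theta_+)+\rho(\theta_-)\big).$$
Along subsequences with bounded $\|B\|$, this is Proposition 6.2. Along subsequences with $\|B\|\to\infty$, it follows from $\|W\|=O_p(1)$ and $\rho(\theta_\pm)=\theta_\pm+O(1)$.

For the symmetrized estimator take $w_i=H_i/\hat\tau$. Then
$$\Sigma(\widehat P_n^s)=I+\hat\tau\epsilon\,(\alpha B/\hat\tau+W+o_p(1)),$$
and the same argument applies conditionally on the $R_i$. Finally, $\mathbb E|H_i-H(R_i)|\le Cn^{-1/2}$, so $\hat\tau=\tau+o_p(1)$. $\square$

**Proof of Corollary 4.4:** We have $\max(\theta_+,\theta_-)=(n/N(p))^{1/2}\|K\|/\kappa_p$. Sufficiency follows from Theorem 4.3, with $\alpha=1/2$ and $\tau=1$ in part [b].

For necessity take constant $R$ and $\|K\|/\kappa_p\to1$. Pass to a subsequence on which $n/N(p)$ has a limit above the stated threshold. If the limit is finite, Theorem 4.3 contradicts (1.1). If it is infinite, then $\epsilon+p^{-1}=o(\|K\|/p)$. Since $(\lambda_1-\lambda_p)(K)\ge\|K\|-C$, (6.13) gives $(\gamma-1)/\epsilon\to_p\infty$. $\square$

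### 6.4 Proof of Theorem 5.1

Now let $A_n$ be arbitrary, and put $r:=\epsilon+p^{-1/2}$. Let $I+E$ and $I+E^s$ be the two estimators computed from the vectors $R_i\mathbf x_i$, so that $E$ and $E^s$ are $O_p(r)$. By equivariance, $A_n^{-1}\widetilde\Sigma_n(A_n')^{-1}$ is a positive multiple of
$$(I+E^s)-\widehat\alpha\beta\,(I+E),\qquad\beta:=\frac{\operatorname{tr}(A_n(I+E^s)A_n')}{\operatorname{tr}(A_n(I+E)A_n')}=1+O_p(r).$$

Up to a common factor, $\widehat R_i^2=R_i^2(1+\delta_i)(1+O_p(r))$ uniformly in $i$, where $\delta_i:=|\mathbf x_i|^2/p-1$. The kernel of $\widehat\alpha$ is a bounded Lipschitz function of $\log(\widehat R_i/\widehat R_j)$, and $\min\{1,|\log(1+\delta_i)|\}\le2|\delta_i|$. Comparing $\widehat\alpha$ with the corresponding U-statistic of the $R_i$ therefore gives
$$|\widehat\alpha-\alpha|\le O_p(r)+Cn^{-1}\sum_i|\delta_i|+O_p(n^{-1/2})=O_p(r).$$

As $\limsup\alpha<1$, the matrix above is, with probability tending to one, a positive multiple of
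$$I+\frac{E^s-\alpha E}{1-\alpha}+O_p(r^2)=I+n^{-1}\sum_i\frac{H_i-\alpha}{1-\alpha}(\mathbf z_i\mathbf z_i'-\bar G)+o_p(\epsilon)+O_p(p^{-1}).$$
Here we used (6.13), in which the terms with $K$ cancel. The weights $(H_i-\alpha)/(1-\alpha)$ are bounded and have mean square $1+(\hat\tau^2-1)/(1-\alpha)^2$. Both assertions now follow from Proposition 6.2 with $B=0$. $\square$

## 7 Concluding remarks

The model (2.4) is closed under dropping variables. By Theorem 3.1, Tyler's functional of a $k$-dimensional marginal, $k\ge2$, and the corresponding block of $\Sigma(P)$ therefore have relative condition number $1+O(k^{-1/2})$.

The lower bound $p^{-1/2}$ in Theorem 4.2 uses mixing distributions that spread out as $n$ grows, and Theorem 5.1 shows that this is necessary. The bias of Tyler's estimator itself is the same for every mixing distribution.

We have determined only the order of the critical sample size $N(p)$. Its leading constant requires the asymptotics of $\kappa_p/p^{1/2}$, which we do not know. We also make no claim that the term $p^{-1}$ in Theorem 5.1 is optimal.
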